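# Limits of Pitch Recovery for Randomly Perturbed Harmonic Signals with Many Partials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how inharmonic, how short, and how noisy a signal may be before it ceases to have a measurable fundamental frequency. We study harmonics displaced by independent Gaussian perturbations, with independent uniform phases and a smooth spectral envelope, observed in white Gaussian noise for at most a bounded number of periods. The period $T$ is the only unknown parameter of the distribution. It tends to infinity together with the number of partials, and recovery means finding it to within a vanishing fraction of a sample.

For nonrandom amplitudes and any fixed signal-to-noise ratio (SNR), we show that recovery is possible with perturbations of $c\log T$ harmonic spacings and a window of $T/(c\log T)$ samples. It is impossible when either limit is exceeded by a sufficiently large constant factor. At low SNR, with fixed positive relative inharmonicity and a period strictly between $m-1$ and $m$ windows, we find the exact recovery threshold, which is of order $(\log T/T)^{1/(2m)}$. A harmonic summation of order $2m$ attains this threshold and, above it, the Cramér–Rao bound.

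## I. Introduction

Estimating the fundamental frequency, or pitch, is a basic task in the analysis of speech, music, and rotating machinery [1]. The partials of such signals are often only approximately harmonic. Elvander and Jakobsson [2] asked what pitch should then mean, and which bounds govern its estimation. In one of their answers, the $k$th partial has frequency $k\omega_0+\Delta_k$, with independent Gaussian $\Delta_k$. They assume that $|\Delta_k|\ll\omega_0$ and, as the marginal likelihood is intractable, use a hybrid Cramér–Rao lower bound (CRLB). Later work has produced estimators that tolerate small inharmonicity [3]. This leaves open where the concept ends: when does such a signal still reveal its pitch?

Firstly, we answer this at fixed SNR, up to constant factors, for many partials with random phases and a known smooth envelope. Let $T=2\pi/\omega_0$. The covariance of the signal loses the pitch when the window is shorter than a period, or when the perturbations reach the order $\omega_0\sqrt{\log T}$. Neither is a true limit. For windows of boundedly many periods, the true limits are of the orders $T/\log T$ and $\omega_0\log T$.

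Secondly, we fix the window length and the inharmonicity relative to $T$ and $\omega_0$, and determine the SNR at which recovery becomes possible, including its constant. Lastly, we show that the estimator attaining this threshold is efficient in the same low-SNR regime.

With time and frequency exchanged, the underlying mechanism is known in communications: higher-order cumulants can reveal a symbol rate that second-order statistics miss [4], [5]. Second-order symbol-rate estimators are analyzed in [6]. Yakir [7] recovers a lattice from a noiseless perturbed copy, and Klatt, Kim, and Torquato [8] show that higher-order correlations can retain a periodicity hidden by perturbations. That the first informative moment governs low-SNR estimation is known from multi-reference alignment [9] and from multi-target detection without overlaps [10]. For exactly periodic signals observed over many periods, see [11]. To our knowledge, neither the logarithmic limits nor the thresholds have appeared before. The main difficulty lies in the converses, as the partials are unresolved and their total energy diverges.

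## II. Almost harmonic signals with many partials

Consider, for $t=0,\dots,N-1$, the measurements

$$
y_t=x_t+e_t,\qquad x_t=\sum_{k}r_k\xi_k e^{i(k\omega_0+\Delta_k)t},\qquad r_k=\sqrt{\rho/T}\,h(k/T). \tag{1}
$$

Here, $h\ge0$ is a fixed smooth function with compact support in $(0,1)$, and the envelope $g=h^2$ has unit integral. The noise is circular white Gaussian with unit variance, so $\rho$ is asymptotically the SNR. The perturbations are $\Delta_k\sim\mathcal N(0,\sigma_\Delta^2)$.

The $\xi_k$ have a fixed circularly symmetric law with $\mathbb E|\xi|^2=1$ and $\mathbb E|\xi|^{2n}\le n!$ for all $n$. This includes nonrandom amplitudes, $|\xi|=1$, and Gaussian $\xi$. All random variables are independent. We take $\rho$, $g$, $\sigma_\Delta$, and the law of $\xi$ as known, and write $p_T$ for the density of $y$. Let

$$
\beta=T/N,\qquad s=N\sigma_\Delta,\qquad G_n(v)=\int g^n(f)e^{2\pi ifv}df .
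$$

**Definition 1 (Recoverable pitch).** The pitch is *recoverable* along a sequence of models if some estimator satisfies $\hat T-T\to0$ in probability, uniformly over the admissible periods.

Equivalently, all nominal harmonics $k\omega_0$, $k\le T$, are located to within $o(\omega_0)$.

By Poisson summation,

$$
\mathbb E\,x_t\bar x_{t-\tau}=\rho\,e^{-\sigma_\Delta^2\tau^2/2}\sum_{j\in\mathbb Z}G_1(\tau-jT). \tag{2}
$$

For $N=O(T)$, the part of the covariance matrix that depends on $T$ thus tends to zero in Frobenius norm if $T\ge(1+\varepsilon)N$, or if $\sigma_\Delta T\ge2\sqrt{\log T}$.

## III. Limits on inharmonicity and duration

The following proposition shows that the pitch survives well beyond both of these points, and identifies where it is lost.

**Proposition 1 (Logarithmic limits).** *Let $|\xi|=1$, and fix $\rho>0$, $g$, and $\alpha\ge1$. Let $T\in[T_0,2T_0]$, where $T_0\to\infty$, and let $N\le\alpha T_0$ and $\sigma_\Delta\ge0$ depend on $T_0$. Put*

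$$
D=\max\{T_0/N,\ \sigma_\Delta T_0\}.
$$

*There are constants $0<c<C$, depending only on $\rho$, $g$, and $\alpha$, such that:*

*(i) If $D\le c\log T_0$, the pitch is recoverable.*

*(ii) If $D\ge C\log T_0$, then $\sup_T\|\partial p_T/\partial T\|_1\to0$. Hence, periods any fixed number of samples apart are asymptotically indistinguishable, and the pitch is not recoverable.*

*Proof.* See the appendix. ∎

**Remark 1.** In (i), the two degradations may occur together. The partials are then displaced past on the order of $\log T$ neighbors, a comparable number of them share each frequency bin, and the window covers a vanishing fraction of one period.

## IV. The threshold SNR

We now let the noise be the limiting factor. Fix an integer $m\ge1$, numbers $m-1<\beta_-<\beta_+<m$, $s>0$, and $0<\eta<1/(2m)$. Let $N\to\infty$, with

$$
T\in\mathcal T=[\beta_-N,\beta_+N],\qquad \sigma_\Delta=s/N,\qquad \rho\le N^{-\eta}. \tag{3}
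$$

The case $m=1$ is that of observing more than one period.

Let $Y(f)=N^{-1/2}\sum_ty_te^{-2\pi ift}$, and define polynomials $\Psi_n(f)$ in $y,\bar y$ by the formal expansion

$$
\sum_{n\ge1}u^n\Psi_n(f)=\log\sum_{n\ge0}u^n\,\frac{\mathbb E|\xi|^{2n}}{(n!)^2}\,\mathbb E_\Delta\big|Y(f+\Delta/2\pi)\big|^{2n}. \tag{4}
$$

Thus, $\Psi_1$ is the periodogram smoothed by the density of the perturbations. Each $\Psi_n$ is a trigonometric polynomial in $f$, computable by a fixed number of fast Fourier transforms.

A polynomial *of order $n$* has the form

$$
F(z)=\sum_{t,t'}\mathsf f(t,t')\,\bar z_{t_1}\cdots\bar z_{t_n}z_{t'_1}\cdots z_{t'_n},
$$

with a kernel $\mathsf f$ symmetric in $t$ and in $t'$. We set $\|F\|^2=(n!)^2\sum|\mathsf f|^2$, take different orders to be orthogonal, and call $\tau=\sum_l(t_l-t'_l)$ the *lag*.

By (4), the kernel of $\Psi_n(f)$ is $N^{-n}c_n(t/N,t'/N)e^{2\pi if\tau}$, where $c_n(u,u')$ is the symmetrization of

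$$
\sum_{r=1}^n\frac{(-1)^{r-1}}r\sum_{\substack{n_1+\dots+n_r=n\\ n_i\ge1}}\ \prod_{i=1}^r\frac{\mathbb E|\xi|^{2n_i}}{(n_i!)^2}\,e^{-s^2v_i^2/2}. \tag{5}
$$

Here, $v_i$ is the sum of $u_l-u'_l$ over the $i$th consecutive group of $n_i$ indices. Define the continuous even function

$$
W_n(v)=(n!)^2\int_{[0,1]^{2n}}c_n(u,u')^2\,\delta\Big(\sum_l(u_l-u_l')-v\Big)\,du\,du',
$$

which vanishes for $|v|\ge n$.

**Lemma 1.** *If $s>0$ and $|v|<n$, then $W_n(v)>0$.*

*Proof.* Along a generic ray in the hyperplane $\sum_l(u_l-u'_l)=v$, all terms with $r\ge2$ in (5) tend to zero, whereas the term $r=1$ is a positive constant. Being analytic, $c_n$ is therefore nonzero almost everywhere on this hyperplane, which meets the interior of the cube. ∎

Write $S_n[a]=N\int_0^1a(f)\Psi_n(f)df$, and form the centered harmonic sum

$$
P_T=\frac NT\sum_kg^m(k/T)\Psi_m(k/T)-S_m[g^m].
$$

The threshold is expressed through

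$$
\Lambda(T)=N\rho^{2m}\beta^{2-2m}\sum_{j\ge1}W_m(j\beta)\int g^{2m},\qquad \gamma=\min\Big\{1,\frac12+\frac1m\Big\}.
$$

**Definition 2 (Harmonic summation of order $2m$).** The estimate $\hat T$ maximizes $P_{T'}(y)/\|P_{T'}\|$ over $T'\in\mathcal T$. For $m\ge3$, the search is restricted to $|T'-\tilde T|\le N^\gamma$, where the preliminary estimate $\tilde T$ solves

$$
S_2[g^2](y)=b_N+\rho^2\|S_2[g^2]\|^2\,N/\tilde T \tag{6}
$$

and is clipped to the admissible range. The constant $b_N$ is the mean of the left-hand side when $x$ is circular Gaussian with covariance given by the term $j=0$ of (2).

**Proposition 2 (Sharp threshold).** *Assume (3), and fix $0<\varepsilon<\gamma$.*

*(i) Uniformly over $T\in\mathcal T$ with $\Lambda(T)\ge(\gamma+\varepsilon)\log N$, we have $\hat T-T\to0$ in probability.*

*(ii) Suppose that $\Lambda(T_0)\le(\gamma-\varepsilon)\log N$, and let $T$ be uniform on a subinterval of $\mathcal T$ of length $N^{\gamma-\varepsilon/4}$ containing $T_0$. Then every estimator $\check T$ satisfies $\mathbb P(|\check T-T|\le N^{\varepsilon/4})\to0$.*

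*Proof.* See the appendix. ∎

**Remark 2.** For $m\ge3$, the constant $\gamma$ is less than one. The fourth-order statistic (6) measures the density of the partials, and so eliminates most candidate periods before their alignment becomes visible. Part (ii) shows that no other statistic lowers the constant further.

**Remark 3.** Inharmonicity can be what makes the pitch measurable. If $\xi$ is Gaussian, $\sigma_\Delta=0$, and $m\ge2$, then $y$ is Gaussian and, by (2), asymptotically carries no information on $T$. With any fixed $s>0$, Proposition 2(i) applies.

## V. Performance above the threshold

**Proposition 3 (CRLB and efficiency).** *Under the assumptions of Proposition 2(i), the Fisher information of $p_T$ is $(1+o(1))\mathcal I$, where*

$$
\mathcal I=8\pi^2N\rho^{2m}\beta^{2-2m}\sum_{j\ge1}j^2W_m(j\beta)\int f^2g^{2m}(f)\,df .
$$

*If also $[T-1,T+1]\subset\mathcal T$, then $\sqrt{\mathcal I}(\hat T-T)\to\mathcal N(0,1)$ in distribution.*

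*Proof.* See the appendix. ∎

As an example, $W_1(v)=(1-|v|)_+e^{-s^2v^2}$. When more than one period is observed, the threshold SNR is thus given by

$$
N\rho^2\int g^2\ \sum_{j\ge1}\Big(1-\frac{jT}N\Big)_+e^{-4\pi^2j^2\sigma_\Delta^2/\omega_0^2}=\log N,
$$

and harmonic summation of the smoothed periodogram attains both the threshold and the CRLB.

## VI. Discussion

The stochastic definition of pitch in [2] remains meaningful far outside the range $|\Delta_k|\ll\omega_0$ for which it was proposed, and it does not require that a full period be observed. The price of a short window is paid in SNR: the exponent of the threshold changes each time $T/N$ passes an integer.

The results are asymptotic, and we make no claim about signals with few partials. The constants in Proposition 1 are not matched, and Proposition 2 excludes integer values of $T/N$. Finally, taking the remaining model parameters as known strengthens the converses but limits the estimators. Adaptation to these parameters is not treated here.

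## Appendix

Constants $c,C$ may change between occurrences and may depend on fixed orders and moment exponents $q\ge2$. A dot denotes $\partial/\partial T$, and $|\cdot|$ is the Euclidean norm. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$, and a polynomial of bounded degree is negligible if its coefficients are.

We use the following standard facts, with gradients taken in standardized real coordinates.

* **Hypercontractivity** [12]: $\|G(e)\|_q\le(q-1)^{d/2}\|G(e)\|_2$ for polynomials of degree $d$.
* **Poincaré inequality** [13]: $\|G(e)-\mathbb EG(e)\|_q\le C\|\,|\nabla G(e)|\,\|_q$.
* **Burkholder's inequality** [14]: $\|\sum_kd_k\|_q^2\le C\sum_k\|d_k\|_q^2$ for martingale differences.
* **Stein's identity** [12]: let $F$ have unit variance and lie in the $d$th Wiener chaos, and put $\Gamma=|\nabla F|^2/d$. Then $\mathbb EF\psi(F)=\mathbb E\Gamma\psi'(F)$ for Lipschitz $\psi$, and $F$ is within $2\mathbb E|\Gamma-1|$ of $\mathcal N(0,1)$ in total variation.

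### A. Cumulant polynomials

Let $\varphi$ be the noise density. Obtain $F(\partial)$ from $F$ by substituting $-\partial/\partial\bar y_t$ for $z_t$ and $-\partial/\partial y_t$ for $\bar z_t$. Then $F(\partial)\varphi=F^\diamond\varphi$, where $F^\diamond=\exp(-\sum_t\partial_{z_t}\partial_{\bar z_t})F$ is the corresponding Hermite polynomial. Hermite orthogonality and convolution with the law of $x$ give

$$
\|F^\diamond(e)\|_2=\|F\|,\qquad \frac{F(\partial)p_T}{p_T}(y)=\mathbb E\big[F^\diamond(e)\mid y\big]. \tag{7}
$$

The second identity extends the convolution rule for scores underlying Stam's inequality [15]. For scalar Fisher information with respect to cumulants, see [16].

Let $x^{(k)}$ be the $k$th partial and put $\lambda=\rho\|g\|_\infty/\beta$, so that $\mathbb E|x^{(k)}|^2\le\lambda$. Let $M_k(z)=\mathbb E\exp(2\operatorname{Re}z^Hx^{(k)})$. Then $M_k(\partial)\varphi$ is the density of $x^{(k)}+e$.

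The formal series $\log M_k$ is (4) with $u=Nr_k^2$ and $f=k/T$. By Poisson summation, the part of order $n$ of $\sum_k\log M_k$ is

$$
\kappa_n=\rho^n\beta^{1-n}\sum_{j\in\mathbb Z}S_n[g^ne^{-2\pi ijTf}]. \tag{8}
$$

The kernel of $S_n[g^ne^{-2\pi ijTf}]$ is $N^{1-n}c_nG_n(\tau-jT)$. This term is negligible, summably in $j$, if $|j|\beta\ge n+c$. For $n=m$, the terms with $j\ne0$ in (8) sum to $Q_T=\rho^m\beta^{1-m}P_T$. For real polynomials $F$,

$$
\mathbb EF^\diamond(y)=\mathbb EF(x)=\Big\langle F,\exp\sum_n\kappa_n\Big\rangle, \tag{9}
$$

where the exponential is a formal series.

With $\check a(\tau)=\int a(f)e^{2\pi if\tau}df$, grouping the kernel entries by lag yields

$$
\langle S_n[a],S_n[b]\rangle=N\sum_\tau w_n(\tau)\check a(\tau)\overline{\check b(\tau)}. \tag{10}
$$

Here, $w_n(\tau)$ is $(n!)^2N^{1-2n}$ times the sum of $c_n^2$ over entries of lag $\tau$. This is a Riemann sum, so $w_n(\tau)=W_n(\tau/N)+o(1)$, uniformly in $\tau$ and in bounded $s$. In particular, $\|S_n[a]\|\le C\sqrt N\|a\|_2$.

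**Lemma 2.** *Assume (3), fix $n$, and let $\kappa=\kappa_1+\dots+\kappa_n$. Then $\dot p_T=\dot\kappa(\partial)p_T+R$, where*

$$
\Big(\int R^2/p_T\Big)^{1/2}\le CN\rho^n,\qquad \|F(\partial)R\|_1\le CN\rho^n\|F\|
$$

*for every $F$ of bounded order. This also holds for envelopes that depend on $N$ and satisfy $g\le C$ and $|g'|\le CN$.*

*Proof.* The part of order $d$ of $M_k$ has kernel

$$
r_k^{2d}\,\mathbb E|\xi|^{2d}(d!)^{-2}e^{2\pi ik\tau/T-\sigma_\Delta^2\tau^2/2}.
$$

Its norm is at most $\lambda^d$, and that of its derivative is at most $Cd\lambda^d$. For varying envelopes, take $\lambda=C\rho$.

Let $K_k$ be $\log M_k$ truncated at order $n$, and put $R_k=\dot M_k-\dot K_kM_k$. This series has no terms of order at most $n$. Since symmetrization contracts kernels, polynomials of orders $d$ and $l$ satisfy

$$
\|FG\|\le\binom{d+l}{l}\|F\|\|G\|. \tag{11}
$$

The part of order $d>n$ of $R_k$ thus has norm at most $Cd^n\lambda^d$. As $\lambda\to0$, summing over $d$ gives $\|FR_k\|\le C\rho^n\|F\|$.

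Let $\pi_k$ be the law of $x-x^{(k)}$. The product rule gives the stated identity with $R=\sum_k(R_k^\diamond\varphi)*\pi_k$. This sum has $O(N)$ terms, so the second bound follows from (7).

For the first bound, Jensen's inequality gives

$$
M_k^\diamond(y)=\mathbb E\exp\big(2\operatorname{Re}y^Hx^{(k)}-|x^{(k)}|^2\big)\ge e^{-\lambda}.
$$

As $p_T=(M_k^\diamond\varphi)*\pi_k$, the Cauchy–Schwarz inequality yields $\int((R_k^\diamond\varphi)*\pi_k)^2/p_T\le e^\lambda\|R_k\|^2$. The triangle inequality completes the proof. ∎

### B. Concentration and the preliminary estimate

**Lemma 3.** *Let $s$, $\rho$, and $1/\beta$ be bounded, and let $L=S_n[a]$, with $n$ fixed and $a$ real and bounded.*

*(i) After centering, $L(e)$ and $L(y)-L(e)$ have $L^q$ norms at most $C\sqrt N$ and $C\sqrt{\rho N}\log N$, respectively.*

*(ii) If $\Theta(f,\cdot)$ is smooth and 1-Lipschitz, then $\int_0^1\Theta(f,Y(f))df$ has centered $L^q$ norm at most $CN^{-1/2}\log N$.*

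*(iii) If $L-L^\diamond$ is negligible and $\|L\|^2\ge cN$, then $F=L^\diamond(e)/\|L\|$ is asymptotically standard normal. For fixed $\delta>0$, large $N$, and $0\le v\le C\sqrt{\log N}$,*

$$
\mathbb P(F\ge v)\le2e^{-v^2/(2+2\delta)}.
$$

*Proof.* Let $X_k$ be the transform of $x^{(k)}$, normalized as $Y$. The Dirichlet kernel bound and the Gaussian tails of $N\Delta_k$ give

$$
\|X_k(f)\|_q\le\frac{C\sqrt\lambda}{1+N|f-k/T|}, \tag{12}
$$

with distance taken modulo one. By Burkholder's inequality, $\|\sum_kX_k(f)\|_q\le C\sqrt\rho$.

Each $\Psi_n(f)$ is a finite combination of averages, over frequency shifts, of products of $2n$ values of $Y$ or $\bar Y$. By Hölder's inequality and (12), removing one partial changes $L(y)$ by at most $C\sqrt\lambda\log N$ in $L^q$. Now reveal the partials one at a time, given $e$. Each martingale difference obeys twice this bound, so

$$
\|L(y)-\mathbb E[L(y)\mid e]\|_q\le C\sqrt{T\lambda}\log N\le C\sqrt{\rho N}\log N.
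$$

Next, $\partial L/\partial y_t=\sqrt N\int V(f)e^{-2\pi ift}df$, where $V$ is a bounded combination of averaged products of $2n-1$ such values. We have $\|V(f)\|_q\le C$, and replacing $y$ by $e$ changes $V(f)$ by at most $C\sqrt\rho$ in $L^q$. By Bessel's inequality, $|\nabla L(e)|$ and $|\nabla L(y)-\nabla L(e)|$ have $L^q$ norms at most $C\sqrt N$ and $C\sqrt{\rho N}$. The Poincaré inequality now gives (i). The same two steps, with $V$ bounded, give (ii).

For (iii), Parseval's identity bounds the operator norm of $\nabla^2L$ by $C\sup_f|Y(f)|^{2n-2}$. For pure noise, $\sup_f|Y(f)|$ is $O(\sqrt{\log N})$ in every $L^q$. Since $|\nabla\Gamma|\le C\|\nabla^2F\|_{\rm op}|\nabla F|$, the Poincaré inequality gives $\|\Gamma-1\|_q\le CN^{-1/3}$. This proves normality, and shows that $\mathbb E[\Gamma;\Gamma>1+\delta]$ is negligible.

Following [17], put $\phi(u)=\mathbb Ee^{u\min(F,v)}$ for $0\le u\le v$. Stein's identity gives

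$$
\phi'(u)\le(1+\delta)u\phi(u)+ve^{v^2}\mathbb E[\Gamma;\Gamma>1+\delta].
$$

The last term is negligible, so $\phi(u)\le2e^{(1+\delta)u^2/2}$. Apply Markov's inequality with $u=v/(1+\delta)$. ∎

**Lemma 4.** *If $s$ and $\rho$ are bounded, $2+c\le\beta\le\log N$, and $W_2(0)\ge c$, then*

$$
N/\tilde T-N/T=O_P\big(N^{-1/2}\rho^{-2}(1+\sqrt\rho\log N)\big).
$$

*Proof.* Let $L=S_2[g^2]$. Up to negligible terms, (8) gives $\kappa_1=\rho S_1[g]$ and $\kappa_2=\rho^2L/\beta$. Write $L=F^\diamond$, where $F$ equals $L$ plus terms of lower order. By (9), $\mathbb EL(y)=b_N+\rho^2\|L\|^2/\beta$ up to a negligible error. As $\|L\|^2\ge cN$ by (10), Lemma 3(i) gives the claim. ∎

### C. Proof of Proposition 1(i)

Let $c_1$ and $s_0<1$ be small constants, chosen below, and suppose that $D\le s_0c_1\log T_0$. Keep only the first $N=\lfloor T_0/(c_1\log T_0)\rfloor$ samples. Then $s\le s_0$ and $c_1\log T_0\le\beta\le3c_1\log T_0$.

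*A statistic with periodic mean.* Fix a smooth probability density $w$ supported in a compact interval on which $g>0$. On this interval, define

$$
b(f)=4\sqrt{\frac{T_0}{N\rho g(f)}},\qquad U(f)=e^{b(f)^2/4}\cos\big(b(f)\operatorname{Re}Y(f)\big).
$$

By independence and uniformity of the phases, $\mathbb EU(f)=\prod_k\mathbb EJ_0(b(f)|X_k(f)|)$, where $J_0$ is the Bessel function. With $\theta=4\sqrt{T_0/T}\in[2\sqrt2,4]$ and $\operatorname{sinc}v=\sin(\pi v)/(\pi v)$, put

$$
\chi(v)=\mathbb EJ_0\big(\theta\operatorname{sinc}(v-N\Delta/2\pi)\big),\qquad \Phi(u)=\prod_{k\in\mathbb Z}\chi\big((u-k)/\beta\big).
$$

Compare the products $\mathbb EU(f)$ and $\Phi(Tf)$, whose factors all have modulus at most one. The $O(\beta N^{1/3})$ factors with $|f-k/T|\le N^{-2/3}$ differ by $O(N^{-2/3})$ each. The other factors of both products are within $C(N|f-k/T|)^{-2}$ of one. Hence,

$$
\mathbb EU(f)=\Phi(Tf)+O(\beta N^{-1/3}). \tag{13}
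$$

*Size of the oscillation.* The function $\Phi$ has period one. Since $|1-\chi|+|\chi'|+|\chi''|\le C/(1+v^2)$, we have $|\Phi''|\le C$. Its Fourier coefficients thus satisfy $|\Phi_j|\le C/j^2$.

The first two positive zeros of $J_0$ are $2.40\ldots$ and $5.52\ldots$, and $|\operatorname{sinc}v|<1/3$ for $|v|\ge1$. Therefore, $J_0(\theta\operatorname{sinc}v)$ has exactly two real zeros, both simple. As $s\to0$, $\chi$ converges to this function in $C^1$, uniformly in $\theta$. We may thus fix $s_0$ so that $\chi$ has a zero and $\int\log|\chi|\ge-C$. Then $\Phi$ has a zero, whereas

$$
\int_0^1\log|\Phi|=\beta\int_{\mathbb R}\log|\chi|\ge-C\beta .
$$

It follows that $\sum_{j\ge1}|\Phi_j|\ge e^{-C\beta}/4$. With $\Phi_*=\max_{j\ge1}|\Phi_j|$, this sum is also at most $\sum_j\min(\Phi_*,C/j^2)\le C\sqrt{\Phi_*}$. For small $c_1$, we conclude that $\Phi_*\ge N^{-1/20}$.

*The estimator.* Let $\hat U(\tau)=\int wUe^{-2\pi i\tau f}df$ and $\hat w(\tau)=\int we^{-2\pi i\tau f}df$. As a function of $Y(f)$, $U(f)$ has Lipschitz constant at most $e^{C\beta}$, which is at most $N^{1/20}$ for small $c_1$.

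Apply Lemma 3(ii) to the real and imaginary parts of $\hat U$ and $\hat U'$. This bounds all moments of the supremum of $|\hat U-\mathbb E\hat U|$ on each unit interval. A union bound with large $q$, together with (13), shows that with probability tending to one,

$$
\sup_{T_0/2\le\tau\le N^2}\Big|\hat U(\tau)-\sum_j\Phi_j\hat w(\tau-jT)\Big|\le N^{-1/4}.
$$

Let $\hat\tau$ maximize $|\hat U|$ on this range, and let $j$ be the integer nearest to $\hat\tau/T$. At $\hat\tau$, all other terms of the sum are negligible, as is the term of index zero. The maximum $\Phi_*$ is attained at an index $O(N^{1/40})$, whose lag lies in the range. Hence, $j\ge1$ and

$$
|\Phi_j|\,|\hat w(\hat\tau-jT)|\ge(1-o(1))\Phi_* .
$$

This forces $j\le CN^{1/40}$ and $\hat\tau-jT\to0$.

Finally, $c_2\to-1/4$ as $s\to0$, so $W_2(0)\ge c$ if $s_0$ is small. Lemma 4 gives $T/\tilde T=1+O_P(N^{-1/2}\log^2N)$. Rounding $\hat\tau/\tilde T$ therefore returns $j$ with probability tending to one, and dividing $\hat\tau$ by this integer recovers $T$. All bounds are uniform in $T$. ∎

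### D. Proof of Proposition 1(ii)

Let $\ell=C_1\log T_0$, with $C_1$ large, and suppose that $D\ge\ell$. Discarding samples cannot increase $\|\dot p_T\|_1$, so it suffices to treat two cases:

* (a) $N\le T_0/\ell$;
* (b) $N=\lceil\alpha T_0\rceil$ and $\sigma_\Delta\ge\ell/T_0$.

Let $\mu(\theta,\nu)$ be the law of the vector $(\theta\xi e^{i(\nu+\Delta)t}/\sqrt{T_0})_t$ minus the point mass $\delta_0$. We expand in convolution powers of $\mu$, as in compound Poisson approximation [18]. Write $\varphi=\varphi_0*\varphi_0$, where $\varphi_0$ has variance $1/2$. Put $H_r(\theta,\nu)=\mu^{*r}*\varphi_0$, and let $H_{r,\tau}(\theta)$ be its Fourier coefficients in $\nu$.

**Lemma 5.** *For bounded $\theta$, $1\le r\le\ell/C$, and each fixed $d\ge0$,*

$$
\|H_r\|_1\le(Cr/\ell)^{r/2},\qquad \|\partial_\theta^dH_{r,\tau}\|_1\le C_d3^r .
$$

*For $|\tau|\ge T_0/2$, the second bound holds with the additional factor $e^{-\ell|\tau|/T_0}$. The constants do not depend on $C_1$.*

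*Proof.* We begin with the first bound. In case (a), split $\varphi_0$ into $r$ Gaussian factors of variance $1/(2r)$. The convolution of each with $\mu$ has $L^1$ norm at most $C\sqrt{rN/T_0}$, which gives the claim.

In case (b), $\mu^{*r}$ is the average of $\zeta_{\nu_1}*\dots*\zeta_{\nu_r}$ over independent frequencies $\nu_i$. Here, $\zeta_\nu$ is the law of a partial with exact frequency $\nu$ and random phase, minus $\delta_0$. Call two frequencies *close* if they differ by at most $2\pi/N$ modulo $2\pi$. Each $\nu_i$ is close to a given frequency with probability at most $C/\ell$.

Split the average according to the set $S$ of indices whose frequency is close to no other. The closeness graph on the remaining indices has no isolated vertex, so it has a dominating set containing at most half of them. A union bound over such sets shows that this has probability at most $2^r(Cr/\ell)^{(r-|S|)/2}$. Condition on these remaining frequencies, and discard their factors at a cost of at most $2^r$ in norm. It is then enough to prove

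$$
\Big\|\mathbb E\Big[\mathbf 1_{\mathcal E}\ \mathop{\ast}_{i\in S}\zeta_{\nu_i}\Big]*\varphi_0\Big\|_1\le(Cr/\ell)^{|S|/2} \tag{14}
$$

for any event $\mathcal E$ on which no two of the frequencies $\nu_i$, $i\in S$, are close.

Extend each partial to $t\in\mathbb Z$, multiply it by $\psi_t=(\pi/2)\operatorname{sinc}(t/2N)$, and observe the result in white noise of variance $1/2$. As $\psi_t\ge1$ on the window, the original observation is obtained from this one by restricting, dividing by $\psi_t$, and adding noise. The extension can therefore only increase the norm in (14).

The tapered partials have bounded energy and are orthogonal unless their frequencies are close. The density of the signed measure relative to the noise is consequently $\mathbb E_\nu[\mathbf 1_{\mathcal E}\prod_{i\in S}V(\nu_i)]$, where $1+V(\nu)$ is the likelihood ratio of one tapered partial. Under the noise, $V(\nu)$ has mean zero and bounded variance, and it is independent of the family of $V(\nu')$ with $\nu'$ not close to $\nu$.

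Compute the second moment of this density using independent copies $\nu_i'$. The noise expectation of $\prod V(\nu_i)\prod V(\nu_i')$ is at most $C^{|S|}$ by the Cauchy–Schwarz inequality. It vanishes unless every $\nu_i'$ is close to some $\nu_j$, which has probability at most $(Cr/\ell)^{|S|}$. This proves (14), and summing over $S$ gives the first bound.

For the second bound, $H_r$ is a signed sum of $2^r$ averages of translates $\varphi_0(\cdot-\theta z)$, with $|z|\le r\sqrt{N/T_0}$. Hence, $\|\partial_\theta^dH_r\|_1\le C_dr^d2^r\le C_d3^r$.

In case (b), the mean of $\Delta_1,\dots,\Delta_r$ is $\mathcal N(0,\sigma_\Delta^2/r)$ and is independent of the deviations from it. Averaging over this mean multiplies the $\tau$th coefficient by $e^{-\sigma_\Delta^2\tau^2/(2r)}$. This is at most $e^{-\ell|\tau|/T_0}$ for $|\tau|\ge T_0/2$ and $r\le\ell/4$.

In case (a), each translate extends to an entire function of $(\theta,\nu)$. For bounded complex $\theta$ and $|\operatorname{Im}\nu|\le1/N$, its $L^1$ norm is at most $e^{Cr^2/\ell}\le(3/2)^r$. Cauchy's estimate in $\theta$ and a contour shift in $\nu$ give the bound with the factor $e^{-|\tau|/N}\le e^{-\ell|\tau|/T_0}$. ∎

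Take $n=\lceil2\log T_0\rceil$, and choose $C_1\ge10$ so large that Lemma 5 applies for $r\le n$ with $Cn/\ell\le e^{-2}$. Put $\theta(f)=\sqrt{\rho T_0/T}\,h(f)$ and $\mu_k=\mu(\theta(k/T),2\pi k/T)$.

The density $p_T$ is the convolution of $\varphi$ with all the measures $\delta_0+\mu_k$. Differentiate this product, and insert in the $k$th term the identity

$$
\delta_0=(\delta_0+\mu_k)*\sum_{r=0}^{n-1}(-\mu_k)^{*r}+(-\mu_k)^{*n}.
$$

The derivative of each partial has bounded Euclidean norm, so $\|\dot\mu_k*\varphi_0\|_1\le C$. Also, $\|H_n\|_1\le T_0^{-2}$. Poisson summation over $k$ now gives

$$
\|\dot p_T\|_1\le\sum_{r=1}^n\frac1r\sum_{j\in\mathbb Z}\|\dot A_{r,j}*\varphi_0\|_1+\frac C{T_0},\qquad A_{r,j}=T\int H_r(\theta(f),2\pi f)e^{-2\pi ijTf}df .
$$

*Terms with $j\ne0$.* Expand $H_r$ in its Fourier series. For $|\tau|\le|j|T/2$, integrate by parts six times in $f$. For the other $\tau$, use the exponential bound of Lemma 5. This yields

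$$
\|\dot A_{r,j}\|_1\le C3^r|j|T\big((|j|T)^{-5}+Te^{-\ell|j|/2}\big).
$$

Since $3^n\le CT_0^{2.2}$, the sum of these terms is $o(1)$.

*Terms with $j=0$ and $r\ge2$.* We have $\dot A_{r,0}=\int(H_r-\tfrac\theta2\partial_\theta H_r)df$ and $\|\partial_\theta H_r*\varphi_0\|_1\le Cr\|H_{r-1}\|_1$. These terms thus contribute at most $C\sum_{r=1}^n(Cr/\ell)^{r/2}$. Each summand tends to zero and is at most $e^{-r}$, so the sum is $o(1)$.

*The term with $j=0$ and $r=1$.* Expand the generating function of $\mu$ as in Section A. The operator $1-\tfrac\theta2\partial_\theta$ multiplies its part of order $d$ by $1-d$. After integration over $f$, that part has kernel $(\rho/T)^d(d!)^{-2}e^{-\sigma_\Delta^2\tau^2/2}G_d(\tau)$, and hence norm at most $\lambda^d/(d!\sqrt N)$. By (7), the contribution is at most $C\lambda^2/\sqrt N\le CT_0^{-1/2}$.

Thus, $\|\dot p_T\|_1\to0$ uniformly in $T$. Integrating over $T$ gives the remaining assertions. ∎

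### E. Proof of Proposition 2(i)

Fix $J$ with $J\beta_->m$. Only the terms $1\le|j|\le J$ of $P_{T'}$ are not negligible. A kernel entry with $t_l=t'_{l'}$ for some $l,l'$ has $|\tau|\le(m-1)N$, so $P_{T'}-P_{T'}^\diamond$ is negligible.

By (8), the cumulants of order below $m$, their products of order $m$, and the term $j=0$ of $\kappa_m$ are negligible at lags $|\tau|>m\sqrt N$. At the other lags, $P_{T'}$ is negligible. Hence, (9) gives $\mathbb EP_{T'}(y)=\langle P_{T'},Q_T\rangle$ up to a negligible error. The same holds after differentiation in $T$ or $T'$.

With $B(v)=\int g^{2m}\cos(2\pi fv)df$, (10) gives, uniformly,

$$
\langle P_{T'},P_T\rangle=2N\sum_{j,j'=1}^JW_m(j\beta)B(j'T'-jT)+o(N). \tag{15}
$$

In particular, $\|P_T\|^2\ge cN$ by Lemma 1, and $A=\|Q_T\|$ satisfies $A^2\sim2\Lambda(T)$. Put $u_T=P_T/\|P_T\|$, and write the criterion as

$$
u_{T'}(y)=A\langle u_{T'},u_T\rangle+Z(T').
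$$

By Lemma 3(i), $Z$ and its derivatives are bounded in every $L^q$. They are therefore uniformly $O_P(1)$ on intervals of bounded length.

For $m\ge3$, Lemma 4 and $\rho^{2m}\ge c\log N/N$ give $\tilde T-T=o_P(N^\gamma)$. For every $m$, with probability tending to one, the search set thus contains $[T-1,T+1]\cap\mathcal T$ and lies within $CN^\gamma$ of $T$.

Cover the latter range by a grid of spacing $N^{-\delta}$, with $\delta$ small. At each grid point, $Z-u_{T'}^\diamond(e)$ has $L^q$ norm $O(N^{-\eta/3})$. Between adjacent points, the oscillation of $Z$ has $L^q$ norm $O(N^{-\delta})$. Taking $q$ large makes both uniformly $o_P(1)$. Lemma 3(iii) and a union bound then give, with probability tending to one,

$$
\sup Z\le\sqrt{(2\gamma+\varepsilon)\log N}\le(1-c_0)A
$$

for some fixed $c_0>0$.

By (15), $|\langle u_{T'},u_T\rangle|\le c_0/2$ outside finitely many intervals of bounded length, centered at the points $jT/j'$. As $u_T(y)=A+O_P(1)$, the maximizer lies in one of these intervals, on which $Z=O_P(1)$. Since $A\to\infty$, it follows that $\langle u_{\hat T},u_T\rangle\to1$ in probability.

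This excludes the intervals with $j\ne j'$. On those, the polynomial with the smaller period has a fixed share of its squared norm at lags near that period, where the other polynomial is negligible. On the remaining interval, (15) gives

$$
\langle u_{T+v},u_T\rangle=\frac{\sum_jW_m(j\beta)B(jv)}{B(0)\sum_jW_m(j\beta)}+o(1).
$$

As $B(v)<B(0)$ for $v\ne0$, we conclude that $\hat T-T\to0$ in probability. ∎

### F. Proof of Proposition 2(ii)

The assumption and Lemma 1 give $\rho\le C(\log N/N)^{1/(2m)}$. By continuity, $\Lambda(T)\le(\gamma-\varepsilon+o(1))\log N$ throughout the interval. All estimates below are uniform there.

*Reduction to independent bands.* Put $\delta=1/(6m)$, and divide $[0,1)$ into $K=\lceil N^\delta\rceil$ equal bands. For band $b$, choose a smooth cutoff $0\le\chi_b\le1$ supported in the band. Let it equal one except within $N^{\delta-1}$ of the endpoints, with $d$th derivative $O(N^{d(1-\delta)})$.

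Let $x_b$ be the signal (1) with $h\chi_b$ in place of $h$, and let $\Pi_b$ project onto the Fourier bins in the band. Each of the $O(KN^\delta)$ partials near an endpoint has mean energy at most $\lambda$. By (12), a partial at distance $v$ from the endpoints has mean energy at most $C\lambda/(1+Nv)$ outside its band. As the partials are independent and centered,

$$
\mathbb E\Big|x-\sum_b\Pi_bx_b\Big|^2\le C\rho K(N^\delta+\log N)\to0 .
$$

Let $y_b=x_b+e_b$, with independent white noise vectors $e_b$. The $y_b$ are independent, and $\sum_b\Pi_by_b$ has the law of $y$ up to $o(1)$ in total variation. It thus suffices to prove the claim for estimators based on $(y_b)$. Denote their densities by $p_{b,T}$.

*The cumulants in each band.* Fix large integers $n\ge m$ and $r$, and put $g_b=g\chi_b^2$. Let $D_{b,T}$ be the sum of the cumulants (8) of $x_b$ up to order $n$, minus their terms $j=0$ evaluated at $T_0$. The Fourier transform of $g_b^l$ is negligible beyond $N^{1-\delta/2}$. By (10), the parts of $D_{b,T}$ are bounded as follows.

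* The terms $j=0$ cancel at order one. At higher orders, their norm is at most $C\rho^2|T-T_0|/\sqrt{NK}$. This is $o(K^{-1/2})$, because $\gamma\le\frac12+\frac1m$.
* The terms $j\ne0$ of order below $m$ are negligible.
* The terms $j\ne0$ of order above $m$ have norm at most $C\rho^{m+1}\sqrt{N/K}=o(K^{-1/2})$.
* The terms $j\ne0$ of order $m$ have squared norm $N\rho^{2m}\beta^{2-2m}\big(2\sum_{j\ge1}W_m(j\beta)\int g_b^{2m}+o(1/K)\big)$.

Consequently,

$$
\|D_{b,T}\|^2\le\frac{C\log N}K,\qquad \sum_b\|D_{b,T}\|^2\le2(\gamma-\varepsilon+o(1))\log N. \tag{16}
$$

*A reference measure that does not depend on $T$.* We remove the informative cumulants from the density. Let $E_r(u)=\sum_{l=0}^ru^l/l!$, and define the signed density

$$
\nu_{b,T}=\big[E_r(-D_{b,T})\big](\partial)\,p_{b,T}.
$$

By Lemma 2 and $E_r'=E_{r-1}$, its derivative telescopes:

$$
\dot\nu_{b,T}=\Big[\dot D_{b,T}\frac{(-D_{b,T})^r}{r!}\Big](\partial)\,p_{b,T}+\big[E_r(-D_{b,T})\big](\partial)R .
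$$

Summing over partials gives $\|\dot D_{b,T}\|\le CN$. By (7), (11), and (16),

$$
\|\dot\nu_{b,T}\|_1\le CN(\log N/K)^{r/2}+CN\rho^n\le N^{-4}
$$

if $r$ and $n$ are large enough. Hence, $\|\nu_{b,T}-\nu_{b,T_0}\|_1\le N^{-3}$.

By (7), $\nu_{b,T}=(1+U_b)p_{b,T}$, where

$$
U_b=\mathbb E\big[(E_r(-D_{b,T})-1)^\diamond(e_b)\mid y_b\big].
$$

The $U_b$ are independent and centered. By Jensen's inequality, (11), and hypercontractivity,

$$
\|U_b\|_2\le(1+o(1))\|D_{b,T}\|,\qquad \|U_b\|_q\le C\sqrt{\log N/K}. \tag{17}
$$

The negative part of $\nu_{b,T}$ therefore has mass at most $\mathbb E|U_b|^q\le N^{-3}$, for large $q$. Let $\pi_b$ be the positive part of $\nu_{b,T_0}$. It does not depend on $T$, has mass at most $1+N^{-3}$, and satisfies

$$
\mathbb E\,|\pi_b/p_{b,T}-1-U_b|\le2N^{-3}.
$$

*Change of measure.* With probability tending to one, all these errors are at most $1/N$, and $\max_b|U_b|\le N^{-\delta/4}$. Expanding the logarithm gives

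$$
\sum_b\log\frac{p_{b,T}}{\pi_b}=-\sum_bU_b+\Big(\frac12+o(1)\Big)\sum_bU_b^2+o(1).
$$

By (16) and (17), the first sum on the right is $O_P(\sqrt{\log N})$. The second has variance $O(\log^2N/K)$ and mean at most $2(\gamma-\varepsilon+o(1))\log N$. Thus, with probability tending to one,

$$
\prod_bp_{b,T}\le N^{\gamma-3\varepsilon/4}\prod_b\pi_b .
$$

The measure $\prod_b\pi_b$ has mass at most two. For each observation, the periods within $N^{\varepsilon/4}$ of $\check T$ form a set of length at most $2N^{\varepsilon/4}$. Averaging over $T$, we obtain

$$
\mathbb P\big(|\check T-T|\le N^{\varepsilon/4}\big)\le o(1)+\frac{4N^{\gamma-3\varepsilon/4}N^{\varepsilon/4}}{N^{\gamma-\varepsilon/4}}\to0 .\qquad∎
$$

### G. Proof of Proposition 3

We use the notation of Section E. By (10), $\langle P_T,\dot P_T\rangle=o(N)$ and

$$
\|\dot P_T\|^2\sim8\pi^2N\sum_{j\ge1}j^2W_m(j\beta)\int f^2g^{2m}.
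$$

Hence, $\|\dot Q_T\|^2\sim A^2\|\dot u_T\|^2\sim\mathcal I$.

Let $I(T)$ be the Fisher information. By (8), the polynomial $\kappa$ of Lemma 2 satisfies $\|\dot\kappa-\dot Q_T\|=O(N^{-1/2}+\sqrt N\rho^{m+1})$ for fixed $n\ge m$. For large $n$, Lemma 2 and (7) therefore give $I(T)\le(1+o(1))\mathcal I$.

Conversely, the statistic $\dot u_T(y)$ has variance $(1+o(1))\|\dot u_T\|^2$ by (7) and Lemma 3(i). The derivative of its mean with respect to the true period is $\langle\dot u_T,\dot Q_T\rangle=A\|\dot u_T\|^2$, up to a negligible error. The Cramér–Rao inequality gives $I(T)\ge(1-o(1))\mathcal I$.

Finally, the function $T'\mapsto\langle u_{T'},u_T\rangle$ has derivative zero and second derivative $-\|\dot u_T\|^2$ at $T$, and its third derivative is bounded. By consistency, $\hat T$ is an interior maximizer with probability tending to one. Taylor's formula then yields

$$
0=Z'(T)-A\|\dot u_T\|^2(\hat T-T)(1+o_P(1)).
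$$

By Lemma 3(i) and (iii), $Z'(T)/\|\dot u_T\|$ is asymptotically standard normal, which completes the proof. ∎

## References

[1] M. G. Christensen and A. Jakobsson, *Multi-Pitch Estimation*, Morgan & Claypool, 2009.

[2] F. Elvander and A. Jakobsson, "Defining fundamental frequency for almost harmonic signals," arXiv:2003.10767, 2020.

[3] A. Björkman and F. Elvander, "Inverse harmonic clustering for multi-pitch estimation: an optimal transport approach," arXiv:2508.02471, 2025.

[4] J. E. Mazo, "Jitter comparison of tones generated by squaring and by fourth-power circuits," *Bell Syst. Tech. J.*, vol. 57, 1978.

[5] W. A. Gardner and C. M. Spooner, "The cumulant theory of cyclostationary time-series, Part I: Foundation," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[6] P. Ciblat, P. Loubaton, E. Serpedin, and G. B. Giannakis, "Asymptotic analysis of blind cyclic correlation-based symbol-rate estimators," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

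[7] O. Yakir, "Recovering the lattice from its random perturbations," arXiv:2002.01508, 2020.

[8] M. A. Klatt, J. Kim, and S. Torquato, "Cloaking the underlying long-range order of randomly perturbed lattices," *Phys. Rev. E*, vol. 101, 2020.

[9] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, vol. 2, 2020.

[10] K. Abraham, A. Balanov, T. Bendory, and C. Esteve-Yagüe, "Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment," arXiv:2510.17775, 2025.

[11] I. Castillo, "Semi-parametric second-order efficient estimation of the period of a signal," *Bernoulli*, vol. 13, 2007.

[12] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

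[14] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.

[15] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, 1959.

[16] S. Prasad and N. C. Menicucci, "Fisher information with respect to cumulants," arXiv:physics/0212035, 2002.

[17] I. Nourdin and F. G. Viens, "Density formula and concentration inequalities with Malliavin calculus," *Electron. J. Probab.*, vol. 14, 2009.

[18] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, 1960.
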